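\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,dsfont,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{fact}[proposition]{Fact}
\theoremstyle{definition}
\newtheorem{setting}[proposition]{Setting}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\ch}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Og}{\mathbb{O}}
\newcommand{\Ug}{\mathbb{U}}
\newcommand{\T}{\intercal}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\shn}[1]{\lVert #1\rVert_{\mathrm{shadow}}}
\newcommand{\mel}[3]{\langle #1|#2|#3\rangle}

\title{Noisy Real Classical Shadows without Weingarten Calculus}
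\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hingane and Koh [arXiv:2608.18935] determined the shadow channel and the exact
single-shot variance of real classical shadows under an arbitrary known noise
channel, and deduced that the advantage over unitary shadows persists. Their
proof uses the order-three Weingarten calculus of the orthogonal group. We give
an elementary proof of the same theorem, in the same generality. Changing the
signs of the vectors of a random frame, and permuting them, shows that the noise
has exactly the effect of depolarizing the input state. What is left is a moment
of one random unit vector. The argument needs no representation theory and
solves no linear system. It covers a single qubit like any other dimension, and
it gives the unitary variance in the same calculation. For complex measurement
bases, a separate short argument obtains by hand the second moment that was
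previously found by symbolic inversion of a $15\times15$ matrix.
\end{abstract}

\tableofcontents

\section{Introduction}

The classical shadows of Huang, Kueng and Preskill~\cite{HKP} predict many
expectation values $\tr(O\rho)$ from one set of randomized measurements. Each
copy of $\rho$ is rotated by a random unitary and measured, and the number of
copies required is set by the variance of the resulting estimator. West, Mele,
Larocca and Cerezo~\cite{West} showed that orthogonal rotations do better when
$O$ is real. They save a factor approaching two with global rotations, and a
factor $(3/2)^k$ on weight-$k$ Pauli strings with local ones.

Hingane and Koh~\cite{HK} proved that both savings survive when a known channel
acts between the rotation and the measurement. Their main theorem consists of
closed forms for the noisy shadow channel and for the second moment of the
estimator~\cite[Props.~3.2 and~3.7]{HK}. The sample complexities and the
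comparisons with unitary shadows follow from these. Their proof expands a
third-order twirl in fifteen Brauer diagrams, solves the associated Gram system
by a block ansatz, and contracts the solution using a table of partial traces.
The Gram matrix is singular for one qubit, which calls for further discussion.

The noise can instead be removed before any moment is computed. For a
Haar-random rotation and a real basis, the noisy snapshot has the same
\emph{distribution} as a noiseless snapshot of a depolarized state. This takes a
few lines to prove, and it reduces the theorem to an average over a sphere.

\subsection{Contributions}

The results proved below are those of~\cite{HK}. Our contribution is the proofs.

\begin{enumerate}[leftmargin=*]
\item \textbf{Channel and exact variance
(Propositions~\ref{prop:channel} and~\ref{prop:moment}).} We prove the main
theorem for every orthogonal $3$-design, every real basis, every linear noise
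map and every dimension $d\ge2$. The whole proof is Lemmas~\ref{lem:frame}
and~\ref{lem:sphere} and the two substitutions in Section~\ref{sec:I}. Its only
inputs are invariance of the Haar measure and the moments of a Gaussian vector.

\item \textbf{Sample complexity and the two advantages
(Corollary~\ref{cor:bounds}, Propositions~\ref{prop:ratio}
and~\ref{prop:local}).} The orthogonal and unitary second moments are the cases
$c=2$ and $c=1$ of the single formula~\eqref{eq:master}. The criterion for the
factor of two and the local factor $(3/2)^k$ are read off from it, without
importing the unitary result.

\item \textbf{Complex bases (Propositions~\ref{prop:complex}
and~\ref{prop:localcomplex}).} We also reprove the extension to arbitrary bases.
Here we use Weyl's description of orthogonal invariants, as~\cite{HK} do, but
again invert no matrix. One formula serves for $d\ge3$ and for $d=2$.
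\end{enumerate}

We do not revisit the worked noise models, the case studies or the $2$-design
example of~\cite{HK}.

\subsection{Relation to prior work}

The noise model and the noisy unitary variance are due to Koh and
Grewal~\cite{KG}. The noiseless orthogonal variance is due to West
\emph{et al.}~\cite{West}, who also work with the fifteen Brauer diagrams.

A short route to the \emph{channel} was already available. Chen
\emph{et al.}~\cite{Chen} diagonalize a noisy shadow channel by Schur's lemma,
and the decomposition needed for the orthogonal group is given by Hashagen
\emph{et al.}~\cite{Hashagen}. A revised version of~\cite{HK} points this out,
and our derivation of the complex-basis channel amounts to the same argument.
The general theory of West \emph{et al.}~\cite{WestGroups} likewise finds
noiseless channels without Weingarten calculus, together with upper bounds on
variances. For the \emph{exact} noisy orthogonal variance, the only earlier
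proof we know is that of~\cite{HK}.

Our tools are old. That twirling makes noise depolarizing is the basis of
randomized benchmarking~\cite{Emerson}. In~\cite{Chen,KG} this principle is
applied to the mean snapshot, and Lemma~\ref{lem:frame} is a version of it for
every function of the snapshot. Evaluating Haar integrals from invariance and
orthonormality alone is a known method; see Braun~\cite{Braun}.
Lemma~\ref{lem:sphere} is standard, as is the Gaussian device that proves
it~\cite{Folland,Harrow}, and moments of a random vector are how~\cite{HKP}
compute the noiseless unitary variance. The case of Lemma~\ref{lem:trace} in
which all matrices are symmetric appears in work of Bavaud~\cite{Bavaud} in
statistics.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} sets up the protocol and proves the two lemmas.
Sections~\ref{sec:I}--\ref{sec:IV} keep the division of~\cite{HK} into four
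Parts, and the main theorem is proved in Part~I. Section~\ref{sec:disc}
concludes. Appendix~\ref{app:bounds} derives the sample complexity, and
Appendices~\ref{app:trace} and~\ref{app:complex} are needed only for complex
bases.

\section{Preliminaries and Notation}
\label{sec:prelim}

Operators act on $\mathbb C^d$ with $d\ge2$, and transposes refer to the
computational basis. We put $\Pi_v=\ket v\!\bra v$,
$A_\sym=\frac12(A+A^\T)$, $A_0=A-\tr(A)\id/d$ and
$\D_f(A)=fA+(1-f)\tr(A)\id/d$. Observables are Hermitian, so a symmetric
observable is a real matrix. An orthonormal basis $\W$ is \emph{real} if
$\Pi_w^\T=\Pi_w$ for all $w\in\W$. We then choose phases so that its vectors are
real.

\subsection{Classical shadows and the noise model}
\label{sec:protocol}

One round applies a random $U$, then a noise map $\ch$, then measures in $\W$.
The outcome $w$ is recorded as the snapshot $\sigma=U^\dagger\Pi_wU$. For an
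operator $A$ and a continuous function $F$ of the snapshot, define
\begin{equation}\label{eq:avg}
\langle F\rangle_A=\E_U\sum_{w\in\W}\mel w{\ch(UAU^\dagger)}w\,
F(U^\dagger\Pi_wU).
\end{equation}
This makes sense for every linear $\ch$. If $\ch$ is completely positive and
trace-preserving (CPTP) and $A=\rho$ is a state, it is the expectation of
$F(\sigma)$.

The \emph{shadow channel} is $\M(A)=\langle\sigma\rangle_A$. The estimator of an
observable $O$ is $\hat o=\tr(O\M^{-1}(\sigma))$, where $\M^{-1}$ is the
pseudoinverse. Its \emph{second-moment operator} $R(O)$ and the \emph{shadow
seminorm} are defined by
\begin{equation}\label{eq:R}
\tr(AR(O))=\langle\hat o^2\rangle_A\quad\text{for all }A,\qquad
\shn O^2=\max_{\text{states }\rho}\tr(\rho R(O)).
\end{equation}

Each $\M$ found below acts by scalars on mutually orthogonal subspaces that are
closed under taking adjoints. Hence $\hat o=\tr(\hat O\sigma)$ with
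$\hat O=\M^{-1}(O)$, and $\langle\hat o\rangle_\rho=\tr(O\rho)$ whenever $O$ lies
in the image of $\M$, called the \emph{visible space}. For CPTP noise we shall
also find $\M(\id)=\id$. The identity component of a visible $O$ then only adds
a constant to $\hat o$, so
\begin{equation}\label{eq:var}
\Var[\hat o]=\tr(\rho R(O_0))-\tr(\rho O_0)^2\le\shn{O_0}^2 .
\end{equation}

\begin{fact}[Median of means~\cite{HKP}]\label{fact:mom}
Let $X$ be a real random variable of finite variance, and let
$N\ge34\Var[X]/\varepsilon^2$ be a positive integer. The median of $J$
independent means of $N$ samples each differs from $\E X$ by $\varepsilon$ or
more with probability at most $2e^{-J/2}$.
\end{fact}

An ensemble in $\Og(d)$ or $\Ug(d)$ is a \emph{$3$-design} if its average of
$U^{\otimes k}\otimes\bar U^{\otimes k}$ equals the Haar average over that group
for $k\le3$. By~\eqref{eq:avg}, $\M$ and $R$ depend on the ensemble only through
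these averages. \emph{In every proof we may therefore take $U$ to be
Haar-random.}

\subsection{Scalar invariants}

We use the scalars $\alpha,\beta$ of~\cite{HK} and two rescalings of them:
\begin{equation}\label{eq:scalars}
\begin{aligned}
\alpha&=\tr\ch(\id)=\sum_{w,i\in\W}\mel w{\ch(\Pi_i)}w, &\qquad a&=\frac\alpha d,\\
\beta&=\sum_{w\in\W}\mel w{\ch(\Pi_w)}w, & p&=\frac{\beta-a}{d-1}
=\frac{d\beta-\alpha}{d(d-1)} .
\end{aligned}
\end{equation}
If $\ch$ is trace-preserving or unital, then $a=1$. If it is also positive, the
double sum has nonnegative terms and $\beta$ is its diagonal part. Then
$0\le\beta\le d$, that is, $-1/(d-1)\le p\le1$.

\subsection{The averaging toolbox}

We treat two cases at once, labelled by a number $c$.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $c=2$: $U$ is Haar-random in $\Og(d)$, $\W$ is real, and $v$ is a uniform
unit vector in $\mathbb R^d$.
\item $c=1$: $U$ is Haar-random in $\Ug(d)$, and $v$ is a uniform unit vector in
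$\mathbb C^d$.
\end{itemize}

\begin{lemma}[The noise depolarizes the input]\label{lem:frame}
For every linear $\ch$, and all $A$ and $F$,
\begin{equation}\label{eq:frame}
\langle F\rangle_A=\E_v\Big[\big(dp\,\mel vAv+(a-p)\tr A\big)\,F(\Pi_v)\Big].
\end{equation}
\end{lemma}

\begin{proof}
The vectors $u_i=U^\dagger\ket i$, $i\in\W$, form a random orthonormal basis.
Each is distributed as $v$, and their joint law is invariant under permutations
and sign changes. Expanding $UAU^\dagger$ in the basis $\W$ gives
\[
\langle F\rangle_A=\sum_{w,i,j}\mel w{\ch(\ket i\!\bra j)}w\;
\E\big[\mel{u_i}A{u_j}\,F(\Pi_{u_w})\big].
\]
If $i\ne j$ the expectation is zero, because $u_i\mapsto-u_i$ negates
$\mel{u_i}A{u_j}$ and fixes every $\Pi_{u_w}$. If $i=j=w$ it is
$\E[\mel vAv F(\Pi_v)]$, and the coefficients of these terms sum to $\beta$. If
$i=j\ne w$ it does not depend on $i$. Since $\sum_i\mel{u_i}A{u_i}=\tr A$, it
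then equals $\E[(\tr A-\mel vAv)F(\Pi_v)]/(d-1)$, and the coefficients of these
terms sum to $\alpha-\beta$. Finally, $(\alpha-\beta)/(d-1)=a-p$ and
$\beta-(a-p)=dp$.
\end{proof}

\begin{lemma}[Moments of a unit vector]\label{lem:sphere}
Let $B$ be traceless and Hermitian, and real if $c=2$. Then
\begin{equation}\label{eq:sphere}
\E\,\Pi_v=\frac\id d,\qquad
\E\big[\mel vBv\,\Pi_v\big]=\frac{cB}{d(d+c)},\qquad
\E\big[\mel vBv^2\,\Pi_v\big]=\frac{c\tr(B^2)\id+2c^2B^2}{d(d+c)(d+2c)} .
\end{equation}
\end{lemma}

\begin{proof}
Rotate so that $B=\mathrm{diag}(b_1,\dots,b_d)$. Then $\mel vBv=\sum_jb_jx_j$
with $x_j=|v_j|^2$, and changing the sign of one coordinate of $v$ shows that
all three matrices are diagonal.

Write $v=g/\lVert g\rVert$, where $g$ has independent standard real or complex
Gaussian entries with $\E|g_i|^2=1$. A sum of $m$ of the $|g_i|^2$ is
gamma-distributed, with first three moments $m$, $m(m+c)$ and $m(m+c)(m+2c)$.
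Since $v$ is independent of $\lVert g\rVert$, a moment of the $x_i$ is the same
moment of the $|g_i|^2$ divided by the moment of $\lVert g\rVert^2$ of that
order. Thus
\[
\E x_i=\frac1d,\qquad
\E x_ix_j=\frac{1+c\delta_{ij}}{d(d+c)},\qquad
\E x_ix_jx_k=\frac{(1+c\delta_{ij})(1+c\delta_{ik}+c\delta_{jk})}{d(d+c)(d+2c)} .
\]
Sum the second identity against $b_j$ and the third against $b_jb_k$. As
$\sum_jb_j=0$, the numerators become $cb_i$ and
$\sum_jb_j(1+c\delta_{ij})\,c(b_i+b_j)=c\tr(B^2)+2c^2b_i^2$.
\end{proof}

\section{Part I: Real Basis, Global Orthogonal Ensemble}
\label{sec:I}

\begin{setting}\label{set:I}
The ensemble is an orthogonal $3$-design, the basis is real, and $\ch$ is any
linear map on operators. Further conditions on $\ch$ are stated where they are
used.
\end{setting}

\subsection{Reconstruction: the shadow channel}

\begin{proposition}[{Noisy channel; \cite[Prop.~3.2]{HK}}]\label{prop:channel}
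For every operator $A$,
\begin{equation}\label{eq:channel}
\M(A)=fA_\sym+\frac{a-f}d\tr(A)\id,\qquad
f=\frac{2p}{d+2}=\frac{2(d\beta-\alpha)}{d(d-1)(d+2)} .
\end{equation}
For trace-preserving or unital noise this is $\M(A)=\D_f(A_\sym)$, and the
visible space consists of all symmetric operators exactly when $\beta\ne1$.
\end{proposition}

\begin{proof}
Take $F(\sigma)=\sigma$ in Lemma~\ref{lem:frame} and apply
Lemma~\ref{lem:sphere}. For $B$ as in that lemma,
\begin{equation}\label{eq:fc}
\M(\id)=a\id,\qquad \M(B)=f_cB,\qquad f_c=\frac{cp}{d+c} .
\end{equation}
For $c=2$ and antisymmetric $A$ we have $\mel vAv=\tr A=0$, so $\M(A)=0$. These
three kinds of operator span all operators.
\end{proof}

\subsection{Second moment, shadow seminorm, and sample complexity}

\begin{proposition}[{Exact second moment; \cite[Prop.~3.7]{HK}}]\label{prop:moment}
Let $d\beta\ne\alpha$, and let $O_0$ be a traceless symmetric observable. Then
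\begin{equation}\label{eq:moment}
R(O_0)=\frac{d(d-1)(d+2)}{(d+4)(d\beta-\alpha)^2}
\left[\frac{(d+3)\alpha-4\beta}2\tr(O_0^2)\,\id+2(d\beta-\alpha)\,O_0^2\right].
\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{eq:fc}, $\hat o=\tr(O_0\sigma)/f_c$. Let $T$ be the last matrix
in~\eqref{eq:sphere} with $B=O_0$, so that $\tr T=c\tr(O_0^2)/(d(d+c))$.
Lemma~\ref{lem:frame} with $F=\hat o^2$ gives
\begin{equation}\label{eq:master}
\begin{aligned}
R(O_0)&=\frac{dp\,T+(a-p)\tr(T)\id}{f_c^2}\\
&=\frac{d+c}{cp^2(d+2c)}
\left[\Big(a+\frac{2c(a-p)}d\Big)\tr(O_0^2)\,\id+2cp\,O_0^2\right].
\end{aligned}
\end{equation}
Put $c=2$ and insert~\eqref{eq:scalars}, which gives
$a+4(a-p)/d=((d+3)\alpha-4\beta)/(d(d-1))$.
\end{proof}

This completes the proof of the main theorem. For CPTP noise the exact variance
is~\eqref{eq:var} with this $R(O_0)$. For real $\alpha,\beta$, the squared
seminorm is the largest eigenvalue of~\eqref{eq:moment}. When $d\beta>\alpha$ it
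is obtained by replacing $O_0^2$ with $\lVert O_0\rVert_\infty^2$, which is the
expression in~\cite{HK}. When $d\beta<\alpha$ one takes the smallest eigenvalue
of $O_0^2$ instead. The case $c=1$ of~\eqref{eq:master} is the unitary formula
of~\cite{KG}.

\begin{corollary}[{Bounds and sample complexity; \cite[Cors.~3.8, 3.9]{HK}}]
\label{cor:bounds}
Let $\ch$ be positive and either trace-preserving or unital, with
$p=(\beta-1)/(d-1)\ne0$. For a symmetric observable $O$,
\begin{equation}\label{eq:bounds}
\frac{\tr(O_0^2)}{2p^2}\le\shn{O_0}^2\le\frac{5\tr(O_0^2)}{2p^2}
\le\frac{5\tr(O^2)}{2p^2}.
\end{equation}
If $\ch$ is CPTP, then up to rounding
$170\,p^{-2}\varepsilon^{-2}\log(2M/\eta)\max_i\tr(O_i^2)$ copies suffice to
estimate $M$ symmetric observables $O_i$ to within $\varepsilon$, with failure
probability at most $\eta$.
\end{corollary}

The proof is in Appendix~\ref{app:bounds}.

\subsection{The factor of two}

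Fix a state $\rho$ and a traceless symmetric observable $O_0$, and put
$t=\tr(O_0^2)$, $r=\tr(\rho O_0^2)$ and $m=\tr(\rho O_0)$. Let $E_\Og$ and
$E_\Ug$ be the second moments $\tr(\rho R(O_0))$ for an orthogonal and a unitary
$3$-design under the same noise. The variances are $\Var_\Og=E_\Og-m^2$ and
$\Var_\Ug=E_\Ug-m^2$.

\begin{proposition}[{Advantage criterion; \cite[Prop.~3.10, Cor.~3.11]{HK}}]
\label{prop:ratio}
Let $\ch$ be positive and either trace-preserving or unital, let $\beta>1$ and
$r>0$, and set
\[
\kappa=\frac{(d+4-4p)\,t}{4dpr},\qquad
\varrho_S=\frac{(d+1)(d+4)}{(d+2)^2},\qquad
\varrho_L=\varrho_S\Big(1+\frac d{d+4-4p}\Big).
\]
Then, with $x=m^2/E_\Og$,
\begin{equation}\label{eq:ratio}
\varrho:=\frac{E_\Ug}{E_\Og}=\frac{\varrho_L\kappa+\varrho_S}{\kappa+1},\qquad
\frac{\Var_\Ug}{\Var_\Og}=\frac{\varrho-x}{1-x}\ge\varrho,\qquad
x\le\frac{p(d+4)}{2(d+2)(\kappa+1)} .
\end{equation}
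Moreover $1<\varrho_S<\varrho_L$ and $|\varrho_L-2|<2/(d+2)$, and $\varrho_L>2$
exactly when $\beta>\frac{d(d^2+7d+8)}{2(d^2+3d+4)}$. Along any sequence of
instances with $d\to\infty$, each of the two ratios tends to $2$ if and only if
$\kappa\to\infty$.
\end{proposition}

\begin{proof}
Here $a=1$ and $0<p\le1$. Equation~\eqref{eq:master} with $c=2$ and $c=1$ reads
\[
E_\Og=\frac{2(d+2)r}{p(d+4)}\,(\kappa+1),\qquad
E_\Ug=\frac{2(d+1)r}{p(d+2)}\Big(\frac{2(d+2-2p)}{d+4-4p}\,\kappa+1\Big).
\]
Together with $m^2\le r$ and $\varrho_S=1+d/(d+2)^2>1$, this
gives~\eqref{eq:ratio}. In particular $x\le\frac3{4(\kappa+1)}<1$.

The quantity $\varrho_L$ increases strictly with $p$, from $2-2/(d+2)$ at $p=0$
to $2+2d/(d+2)^2$ at $p=1$. It equals $2$ at
$p=\frac{(d+2)(d+4)}{2(d^2+3d+4)}$, which is the stated threshold for
$\beta=1+(d-1)p$.

It follows that $2-\varrho=\frac1{\kappa+1}+O(1/d)$, with an absolute constant.
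By the bound on $x$, the deficit $2-\Var_\Ug/\Var_\Og=(2-\varrho-x)/(1-x)$ is
within $O(1/d)$ of a number between $\frac1{4(\kappa+1)}$ and
$\frac1{\kappa+1}$. This proves the last claim.
\end{proof}

Since $\kappa\ge t/(4\lVert O_0\rVert_\infty^2)$, the factor of two is reached,
uniformly in the noise, whenever $t/\lVert O_0\rVert_\infty^2\to\infty$. For a
pure state with $O=\rho$ we have $t=1-1/d$ and $r=t^2$. Then $\kappa\to1/(4p)$
at fixed $p$, and both ratios saturate below two.

\section{Part II: Real Basis, Local Orthogonal Ensemble}
\label{sec:II}

\begin{setting}\label{set:II}
Each of $n$ qubits is rotated independently by an orthogonal $3$-design and
measured in the computational basis. The noise is $\ch_1^{\otimes n}$, with
$\ch_1$ completely positive and either trace-preserving or unital. The
scalars~\eqref{eq:scalars} refer to one qubit, so $p=\beta-1$ and $f=p/2$.
\end{setting}

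\begin{proposition}[{Local channel and Pauli seminorm; \cite[Props.~4.2, 4.4]{HK}}]
\label{prop:local}
The shadow channel is $\D_f^{\otimes n}$ composed with the orthogonal projection
onto the span of $\{\id,X,Z\}^{\otimes n}$. If $f\ne0$ and
$P\in\{\id,X,Z\}^{\otimes n}$ has weight $k$, then $R(P)=(2f^2)^{-k}\id$, so
$\shn P^2=(2f^2)^{-k}$. With single-qubit unitary $3$-designs the squared
seminorm is $(3/2)^k$ times as large.
\end{proposition}

\begin{proof}
The average~\eqref{eq:avg} factorizes when $A$ and $F$ are products over the
qubits. Product operators span all operators, so
\begin{equation}\label{eq:product}
\M=\bigotimes_j\M_j,\qquad R\Big(\bigotimes_jP_j\Big)=\bigotimes_jR_j(P_j),
\end{equation}
where $\M_j$ and $R_j$ belong to qubit $j$. The first claim is now
Proposition~\ref{prop:channel} at $d=2$. Each $\M_j$ is unital and
trace-preserving, so $R_j(\id)=\id$. For $P_j\in\{X,Z\}$, put $d=2$, $a=1$ and
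$O_0^2=\id$ in~\eqref{eq:master}. The bracket becomes $(2+2c)\id$, and
$R_j(P_j)=\frac{2+c}{cp^2}\id$. The scalar is $2/p^2=1/(2f^2)$ for $c=2$, and
$3/p^2$ for $c=1$.
\end{proof}

As in Appendix~\ref{app:bounds}, for CPTP noise and up to rounding,
$68\,\varepsilon^{-2}\log(2M/\eta)(2f^2)^{-k}$ copies then suffice for $M$ such
strings of weight at most $k$.

\section{Part III: Complex Basis, Global Orthogonal Ensemble}
\label{sec:III}

\begin{setting}\label{set:III}
The ensemble is an orthogonal $3$-design, and $\W$ is any orthonormal basis. The
map $\ch$ preserves Hermiticity and is trace-preserving or unital.
\end{setting}

Define Hermitian operators $C_w$ by $\tr(C_wA)=\mel w{\ch(A)}w$, so that
$\sum_w\tr C_w=d$ and $\sum_w\tr(C_w\Pi_w)=\beta$. The further invariants
of~\cite{HK} are
\begin{equation}\label{eq:invariants}
\tilde\beta=\sum_w\tr(C_w\Pi_w^\T),\qquad
\gamma=\sum_w\tr(C_w)\tr(\Pi_w\Pi_w^\T),\qquad
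\delta=\sum_w\tr(C_w\Pi_w\Pi_w^\T).
\end{equation}
We abbreviate $\mu=\beta+\tilde\beta-2$. We write $A_+=(A_\sym)_0$ and
$A_-=\frac12(A-A^\T)$, and use $\{\cdot,\cdot\}$ for the anticommutator.

\begin{proposition}[{Complex-basis channel and second moment;
\cite[Props.~5.2, 5.4]{HK}}]\label{prop:complex}
The shadow channel is
\begin{equation}\label{eq:cchannel}
\M(A)=\frac{\tr A}d\id+f_+A_++f_-A_-,\qquad
f_+=\frac{\mu}{(d-1)(d+2)},\qquad f_-=\frac{\beta-\tilde\beta}{d(d-1)} .
\end{equation}
For a traceless observable $O$, put $S=\hat O_+$ and $K=\hat O_-$, where
$\hat O=\M^{-1}(O)$. Then
\begin{equation}\label{eq:cmoment}
\begin{aligned}
R(O)={}&\left[\frac{(d+\gamma-2)\tr(S^2)}{d(d-1)(d+2)}
+\frac{(d-\gamma)\tr(K^2)}{d^2(d-1)}\right]\id
+\frac{2(\beta-\tilde\beta)\{S,K\}+2(\delta-\bar\delta)[S,K]}{d(d-1)(d+2)}\\
&+\frac{2\big((d-4)\mu+2d\operatorname{Re}\delta-2\gamma\big)}
{(d-1)(d-2)(d+2)(d+4)}\,(S^2)_0
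+\frac{2\big(d\mu-2d\operatorname{Re}\delta+2\gamma\big)}
{d(d-1)(d-2)(d+2)}\,(K^2)_0 ,
\end{aligned}
\end{equation}
where the second line is omitted if $d=2$.
\end{proposition}

The proof is in Appendix~\ref{app:complex}. In the notation of~\cite{HK},
$f_+=f$ and $f_-=(2q_\beta-1)f$. Substituting $S=\frac12(\hat O+\hat O^\T)$ and
$K=\frac12(\hat O-\hat O^\T)$ in~\eqref{eq:cmoment} gives the form stated there
for $d\ge3$.

\section{Part IV: Complex Basis, Local Orthogonal Ensemble}
\label{sec:IV}

\begin{setting}
As in Setting~\ref{set:II}, except that each qubit is measured in an arbitrary
basis, of reality $\alpha_{\mathrm r}=\sum_w\tr(\Pi_w\Pi_w^\T)$. The scalars
$\alpha_{\mathrm r}$ and $f_\pm$ may vary from qubit to qubit.
\end{setting}

\begin{proposition}[{Local complex bases; \cite[Props.~6.2, A.7]{HK}}]
\label{prop:localcomplex}
The shadow channel is the tensor product of the single-qubit
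channels~\eqref{eq:cchannel}. For a visible Pauli string $P$, the operator
$R(P)$ is a scalar. It is the product over the qubits of $1$ for $\id$, of
$\alpha_{\mathrm r}/(4f_+^2)$ for $X$ or $Z$, and of
$(2-\alpha_{\mathrm r})/(2f_-^2)$ for $Y$.
\end{proposition}

\begin{proof}
Equation~\eqref{eq:product} and $R_j(\id)=\id$ hold as before. The two
projectors of a qubit basis sum to $\id$, so they have the same value of
$\tr(\Pi_w\Pi_w^\T)$. Hence $\gamma=\alpha_{\mathrm r}$. Now
use~\eqref{eq:cmoment} at $d=2$, with $(S,K)=(P_j/f_+,0)$ for $P_j\in\{X,Z\}$
and $(S,K)=(0,Y/f_-)$ for $P_j=Y$.
\end{proof}

\section{Discussion}
\label{sec:disc}

Lemma~\ref{lem:frame} explains why the single number $\beta$ governs both the
channel and the variance, in both the real and the unitary protocol. For CPTP
noise and Haar-random rotations, the snapshot $\Pi_v$ has density
$d\,\mel v{\D_p(\rho)}v$ with respect to the uniform measure. Two noise channels
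with the same $\beta$ therefore give the same higher moments and the same tail
probabilities for every estimator built from independent snapshots. For a
general $3$-design, the design property transfers only the moments used above.
On a complex basis, flipping the sign of one basis vector need not be an
orthogonal transformation. The proof of the lemma then fails, and the additional
invariants~\eqref{eq:invariants} appear.

\appendix

\section{Proof of Corollary~\ref{cor:bounds}}
\label{app:bounds}

Use~\eqref{eq:master} with $c=2$ and $a=1$, and put $t=\tr(O_0^2)\le\tr(O^2)$.
The largest eigenvalue of $R(O_0)$ is at least
$\tr R(O_0)/d=(d+2)t/(2dp^2)\ge t/(2p^2)$. For the upper bound, the prefactor
in~\eqref{eq:master} is at most $1/(2p^2)$. Since $0\preceq O_0^2\preceq t\id$
and $-1\le p\le1$, the eigenvalues of the bracket are at most
\[
\Big(1+\frac{4(1-p)}d+4\max(p,0)\Big)t\le5t .
\]
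This proves~\eqref{eq:bounds}. Now apply Fact~\ref{fact:mom} with
$J=\lceil2\log(2M/\eta)\rceil$ and
$N=\lceil34\,\varepsilon^{-2}\max_i\shn{(O_i)_0}^2\rceil$. By~\eqref{eq:var} and
a union bound, the failure probability is at most $\eta$. The constant in the
total $NJ$ is $2\cdot34\cdot\frac52=170$. \qed

\section{Orthogonal Averages of Symmetric and Antisymmetric Matrices}
\label{app:trace}

\begin{fact}[{First fundamental theorem; Weyl~\cite[Sec.~II.9]{Weyl}}]
\label{fact:fft}
Every $\Og(d)$-invariant multilinear form in vectors $x_1,\dots,x_{2k}$ is a
linear combination of the contractions $\prod_{\{i,j\}}x_i^\T x_j$, one for each
perfect matching of $\{1,\dots,2k\}$.
\end{fact}

Let $V_+$ be the space of traceless symmetric matrices and $V_-$ that of
antisymmetric matrices. Their dimensions are $n_+=(d-1)(d+2)/2$ and
$n_-=d(d-1)/2$. On these spaces the fifteen contractions of three matrices are
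all multiples of one, so the Gram matrix is replaced by a number.

\begin{lemma}\label{lem:trace}
Let $X_i,Y_i\in V_{s_i}$ for signs $s_1,s_2,s_3$, of which $j$ are negative. Put
$\xi_i=\tr(Y_iUX_iU^\T)$, with $U$ Haar-random in $\Og(d)$. Then
\[
\E\xi_1=0,\qquad
\E\xi_1\xi_2=\frac{\tr(X_1X_2)\tr(Y_2Y_1)}{n_{s_1}},\qquad
\E\xi_1\xi_2\xi_3=\frac{\tr(X_1X_2X_3)\tr(Y_3Y_2Y_1)}{N_j},
\]
where
\begin{align*}
8N_0&=(d-1)(d-2)(d+2)(d+4)/d, & 8N_1&=d(d-1)(d+2),\\
8N_2&=(d-1)(d-2)(d+2), & 8N_3&=d(d-1)(d-2).
\end{align*}
If $N_j=0$, the third average is zero.
\end{lemma}

\begin{proof}
Fix $k\le3$ and orthonormal bases of $V_\pm$ consisting of real matrices. Regard
a multilinear form on $V_{s_1}\times\dots\times V_{s_k}$ as the vector of its
values on tuples of basis elements. Conjugation by $U$ acts unitarily on these
vectors, so averaging over $U$ is the orthogonal projection onto the invariant
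forms.

An invariant form extends to all matrices through the maps $X\mapsto X_\pm$, so
by Fact~\ref{fact:fft} it is a combination of contractions. A contraction that
joins the two indices of one matrix vanishes. As $k\le3$, every other one is
$\tau=\tr(X_1\cdots X_k)$ with some factors transposed, and so equals $\pm\tau$.
Thus $\tau$ spans the invariant forms. Its inner product with the form
$\prod_i\tr(Y_iX_i)$ is $\tr(Y_1^\T\cdots Y_k^\T)=\tr(Y_k\cdots Y_1)$. Hence
\[
\E\xi_1\cdots\xi_k=\tr(X_1\cdots X_k)\tr(Y_k\cdots Y_1)/\lVert\tau\rVert^2,
\]
or zero if $\tau=0$. For $k=1$ we have $\tau=0$. For $k=2$ we have $\tau=0$ if
$s_1\ne s_2$, and $\lVert\tau\rVert^2=n_{s_1}$ otherwise.

For $k=3$, first regard $\tau$ as a form on all matrices. It equals $1$ on the
triples of matrix units $(e_{ab},e_{bc},e_{ca})$ and $0$ on the others. The
number of such triples that keep this shape when $0$, $1$, $2$ or $3$ given
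factors are transposed is $d^3$, $d^2$, $d$ or $d$. So the projection of $\tau$
by $X\mapsto\frac12(X+s_iX^\T)$ in each slot has squared norm
\[
\tfrac18\big[d^3+(s_1+s_2+s_3)d^2+(s_1s_2+s_1s_3+s_2s_3+s_1s_2s_3)d\big].
\]
To pass from all symmetric matrices to $V_+$, subtract the contribution of the
basis triples that contain $\id/\sqrt d$. It is $(1+3n_+)/d$ for $j=0$, it is
$n_-/d$ for $j=2$, and it is zero for $j=1,3$. What remains is $N_j$.
\end{proof}

\section{Proof of Proposition~\ref{prop:complex}}
\label{app:complex}

Write $\Pi=\Pi_w$ and $\pi_\pm=(\Pi_w)_\pm$. For an operator $X$ depending on
$w$, put $L(X)=\sum_w\tr(C_wX)$. Then $L$ sends $\id$, $\Pi$, $\Pi^\T$,
$\Pi\Pi^\T$, $\Pi^\T\Pi$ and $\tr(\Pi\Pi^\T)\id$ to $d$, $\beta$, $\tilde\beta$,
$\delta$, $\bar\delta$ and $\gamma$. By~\eqref{eq:avg},
\begin{equation}\label{eq:start}
\big\langle\tr(B\sigma)^k\big\rangle_A
=\sum_w\E\big[\tr(C_wUAU^\T)\,\tr(\Pi UBU^\T)^k\big].
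\end{equation}
We expand each factor as
$\tr(YUXU^\T)=\frac1d\tr X\tr Y+\sum_{s=\pm}\tr(Y_sUX_sU^\T)$ and apply
Lemma~\ref{lem:trace}, using $\tr(X_sY)=\tr(XY_s)$.

\paragraph{The channel.} For $k=1$, equation~\eqref{eq:start} gives
$\M(A)=\tr(A)\id/d+\sum_sL(\pi_s)A_s/n_s$. Since $L(\pi_+)=\mu/2$ and
$L(\pi_-)=(\beta-\tilde\beta)/2$, this is~\eqref{eq:cchannel}.

\paragraph{The second moment.} For $k=2$ and the traceless operator $B=\hat O$,
it gives
\begin{equation}\label{eq:expansion}
R(O)=\sum_s\frac{h_s\tr(\hat O_s^2)}{d\,n_s}\,\id
+\sum_{s_1,s_2,s_3}\frac{L\big((\pi_{s_3}\pi_{s_2})_{s_1}\big)}{N_j}\,
(\hat O_{s_2}\hat O_{s_3})_{s_1},\qquad h_s=L\big(\tr(\pi_s^2)\id\big).
\end{equation}
Here $j$ counts the negative signs, and terms with $N_j=0$ are absent. From
$\Pi^2=\Pi$,
\begin{align*}
\pi_+^2&=\tfrac{d-4}{4d}(\Pi+\Pi^\T)+\tfrac14\{\Pi,\Pi^\T\}+\tfrac1{d^2}\id,\\
\pi_-^2&=\tfrac14(\Pi+\Pi^\T)-\tfrac14\{\Pi,\Pi^\T\},\\
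\pi_\mp\pi_\pm&=\tfrac{d-2}{4d}(\Pi-\Pi^\T)\pm\tfrac14[\Pi,\Pi^\T].
\end{align*}
Taking traces in the first two lines gives $h_+=(d+\gamma-2)/2$ and
$h_-=(d-\gamma)/2$, which yields the scalar term of~\eqref{eq:cmoment}.

If $s_2=s_3$, the products in~\eqref{eq:expansion} are symmetric, so only
$s_1=+$ contributes. Since $L((\pi_s^2)_+)=L(\pi_s^2)-h_s/d$, these two terms
are
\[
\frac{(d-4)\mu+2d\operatorname{Re}\delta-2\gamma}{4dN_0}\,(S^2)_0
+\frac{d\mu-2d\operatorname{Re}\delta+2\gamma}{4dN_2}\,(K^2)_0 .
\]
If $s_2\ne s_3$, note that $\Pi-\Pi^\T\in V_-$ and $[\Pi,\Pi^\T]\in V_+$. Also
$(SK)_-=(KS)_-=\frac12\{S,K\}$ and $(SK)_+=-(KS)_+=\frac12[S,K]$. These four
terms therefore sum to
\[
\frac{(d-2)(\beta-\tilde\beta)}{4dN_2}\,\{S,K\}
+\frac{\delta-\bar\delta}{4N_1}\,[S,K].
\]
Inserting the values of $N_j$ gives~\eqref{eq:cmoment} for $d\ge3$. For $d=2$
the terms with $N_0$ and $N_2$ are absent. In that case $\{S,K\}=0$, because the
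Pauli matrices $X$ and $Z$ anticommute with $Y$, so the first line
of~\eqref{eq:cmoment} holds as written. \qed

\end{document}
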